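# Greedy Choice from Ratings: Exactly Minimax with Three Stars, Never with Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker sees $m$ ratings of each of two products, on a scale with $n_r$ levels, and greedily picks the product with the higher average. For binary ratings this strategy is known to minimize worst-case regret exactly. We ask how many levels the scale can have before it stops doing so. Greedy turns out to be minimax-optimal if and only if $n_r\le3$ or $(n_r,m)=(4,2)$. For every scale we also determine the leading term of its excess regret, which for five stars is about $0.073/m$. The excess comes from near-ties: randomizing only when the two rating totals differ by less than the length of the scale restores exact optimality for all large $m$.

## 1 Introduction

Two cafés have the same number of reviews, and you go to the one with the better average. If each review is a thumb up or a thumb down, no strategy protects you better against the worst case. Is that still true if the website adds a neutral option? What if it moves to five stars?

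We study this question in the game against Nature of Atanasov, Mallmann-Trenn and Seven [1]. In their bounds, the number of levels $n_r$ appears only through the scale factor $n_r-1$. For exact optimality it plays a second role. Intermediate ratings lower the variance, which helps the decision-maker (DM), but they also let Nature turn ties into narrow wins for the worse product. We find which effect prevails for every scale and every sample size.

### 1.1 Results Overview

First, we classify the cases in which greedy is exactly minimax (Theorem 1). It is minimax at every sample size with three levels, only at $m=2$ with four levels, and never with five or more.

Second, we show that with four or more levels greedy exceeds the minimax regret by a term of order $1/m$, and we identify the constant (Theorem 7).

Third, we show that on any fixed scale a small modification of greedy is exactly minimax once $m$ is large (Theorem 8).

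### 1.2 Related Work

The authors of [1] prove that greedy attains the minimax rate up to constants, and that it is exactly minimax for two products, two levels and $m=1$. In treatment choice, greedy is called the empirical success rule. Its exact optimality for binary outcomes and all $m$ goes back to Canner [4], Schlag [15] and Stoye [16]. Chen and Guggenberger [5] extend it to any number of treatments.

For non-binary outcomes, [5, 15, 16] reach the minimax value with a different rule, which first rounds every observation at random to an endpoint of the scale. To our recollection, Schlag already notes that the unrounded rule can fail when outcomes fill an interval. The positive results for the unrounded rule are upper bounds, such as those of Manski and Tetenov [13], and first-order asymptotic optimality, as in Hirano and Porter [9]. We know of no earlier exact optimality theorem for it on a rating scale with more than two levels.

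Our three-level proof uses the Hermite–Biehler argument. Broadie and Petkova [3] used it to show that a sum of independent ternary variables is Poisson binomial conditional on its parity; see also Kovačević [11]. Ghosh, Liggett and Pemantle [8] studied real-rootedness under rounding. We apply the argument to a rounding that absorbs the tie-break, and then prove a constrained version of Hoeffding's comparison theorem [10]. Lemma 6 is a mode estimate of the kind due to Darroch [6] and Samuels [14], and we do not claim it as new. Sawtooth corrections for lattice sums go back to Esseen [7]. We need a version that is uniform as the distribution collapses onto a coarser lattice.

## 2 The Model

### 2.1 States and Observations

There are two products, and ratings lie in $\{1,\dots,n_r\}$ with $n_r\ge2$. Put $L=n_r-1$. A *state* $S$ assigns a rating distribution to each product, and $V_S(d)$ denotes the mean rating of product $d$. The DM observes $m\ge1$ ratings of each product, all independent.

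The strategies we analyze treat the products symmetrically, so we assume that $\delta=(V_S(1)-V_S(2))/L\ge0$. Let $U$ be a rating of product 1 minus $1$, and let $W$ be $n_r$ minus a rating of product 2. Both take values in $\{0,\dots,L\}$. The difference between the two rating totals is
$$X=\sum_{i=1}^m(U_i+W_i-L),\qquad \mathbb EX=mL\delta .$$
A state is *extreme* if $U,W\in\{0,L\}$. We write $S_\delta$ for the extreme state with $\mathbb P[U=L]=\mathbb P[W=L]=(1+\delta)/2$.

### 2.2 Regret

A strategy $\sigma$ maps the observations to a lottery over the products. Its regret $\bar\gamma(\sigma,S)$ is $L\delta$ times the probability that it picks the worse product. Its worst-case regret is $\gamma(\sigma)=\max_S\bar\gamma(\sigma,S)$, and it is *minimax-optimal* if it minimizes $\gamma$.

## 3 Strategies for the Decision Maker

The *greedy strategy* $\sigma_g$ follows the sign of $X$ and breaks ties with a fair coin. Thus
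$$\bar\gamma(\sigma_g,S)=L\delta\,e(S),\qquad e(S)=\mathbb P[X<0]+\tfrac12\mathbb P[X=0].$$
Define $\beta_m(\delta)=e(S_\delta)$ and $\rho_m=\max_{0\le\delta\le1}\delta\beta_m(\delta)$. Conditioning on one rating gives
$$\beta_m(\delta)=\mathbb P\big[\mathrm{Bin}(2m-1,\tfrac{1+\delta}2)\le m-1\big]=c_m\int_\delta^1(1-u^2)^{m-1}\,du\tag{1}$$
for a constant $c_m>0$. In particular, $\rho_1=1/8$ and $\rho_2=(6\sqrt3-9)/16>0.087$.

The value of the game is known [15, 16]:
$$\min_\sigma\gamma(\sigma)=L\rho_m.\tag{2}$$
For the lower bound, Nature mixes $S_\delta$ equally with its mirror image. The likelihood ratio is $\big(\frac{1+\delta}{1-\delta}\big)^{2X/L}$, so greedy is a best response. For the upper bound, the DM rounds each rating to $\{1,n_r\}$ independently and without bias, and then plays greedy. Proposition 2 below bounds the resulting regret.

The *banded greedy strategy* $\sigma_b$ picks product 1 with probability $\frac12+\frac X{2L}$, truncated to $[0,1]$. It agrees with greedy unless $0<|X|<L$.

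## 4 Results: Exact Optimality

**Theorem 1 (When greedy is minimax).** *Greedy is minimax-optimal if and only if $n_r\le3$ or $(n_r,m)=(4,2)$.*

The theorem follows from (2) and the next three propositions.

**Proposition 2 (Three levels).** *If $U,W\in\{0,L/2,L\}$ almost surely, then $\delta e(S)\le\rho_m$ for every $m$. This covers all extreme states, and all states when $n_r\le3$.*

**Proof idea.** The error probability equals a tail probability for $2m+1$ independent coins, one of which has success probability at most $1/2$. We then show that the worst case has one fair coin and $2m$ identical ones. See Section 4.1.

**Proposition 3 (Longer scales).** *If $n_r\ge4$ and $(n_r,m)\ne(4,2)$, then $\gamma(\sigma_g)>L\rho_m$.*

**Proof idea.** Nature perturbs a worst extreme state by ratings one step from the ends of the scale. See Section 4.2.

**Proposition 4 (The exception).** *If $(n_r,m)=(4,2)$, then $\delta e(S)\le\rho_2$ for every state.*

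**Proof idea.** An identity reduces the six parameters of the state to three, which we handle directly. See Appendix A.

### 4.1 Greedy is minimax with three levels

**Lemma 5 (Reduction to coins).** *Let $Y$ be a sum of $n$ independent variables in $\{0,1,2\}$, and let $C$ be an independent fair bit. Then $K=\lceil(Y+C)/2\rceil$ has mean $(\mathbb EY+1)/2$. It is distributed as a sum of $n+1$ independent Bernoulli variables whose smallest parameter is at most $1/2$.*

*Proof.* The mean follows because $Y+C$ is odd with probability $1/2$. For the rest, the set of admissible parameter vectors is compact, so we may assume that every summand has full support.

Let $H(z)=\frac12(1+z)^2\,\mathbb Ez^Y$. Its coefficient of $z^{2k}$ is $\mathbb P[K=k]$. Hence $Q(w)=\mathbb Ew^K$, which has degree $n+1$, satisfies $Q(-t^2)=\operatorname{Re}H(it)$.

At $z=it$ with $t>0$, each factor $a+bz+cz^2$ of $\mathbb Ez^Y$ lies in the open upper half-plane. Its argument moves continuously from $0$ to $\pi$ as $t$ goes from $0$ to $\infty$. So $H(it)$ has a continuous argument $\theta(t)$ running from $0$ to $(n+1)\pi$, and $\theta(t)<n\pi+2\arctan t$.

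For $k=0,\dots,n$, choose $t_k>0$ with $\theta(t_k)=(k+\frac12)\pi$. The numbers $-t_k^2$ are distinct roots of $Q$, so
$$Q(w)=\prod_{k=0}^n\frac{w+t_k^2}{1+t_k^2}.$$
The Bernoulli parameters are $1/(1+t_k^2)$. The bound on $\theta$ gives $t_n>1$. ∎

**Lemma 6 (Location of the mode).** *Let $T$ be a sum of $N$ independent Bernoulli variables with parameters $p_l$, mean $\mu$ and smallest parameter $a$. If $1\le k\le N$ and $\mu+a\ge k$, then $\mathbb P[T=k]\ge\mathbb P[T=k-1]$.*

*Proof.* If $a=0$, then $\mu\ge k$ and we can delete the zero parameters. So assume $a>0$. Write $P_j=\mathbb P[T=j]$, and suppose that $P_k<P_{k-1}$.

Let $T_l$ omit the $l$th summand, and put $\alpha_l=\mathbb P[T_l=k-1]$. Then
$$P_k-P_{k-1}=p_l\big(\alpha_l-\mathbb P[T_l=k-2]\big)+(1-p_l)\big(\mathbb P[T_l=k]-\alpha_l\big).$$
If $\mathbb P[T_l=k]>\alpha_l$, unimodality of $T_l$ would make both terms nonnegative. Therefore $\mathbb P[T_l=k]\le\alpha_l$, and so $P_k\le\alpha_l$.

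Counting successes and failures gives $\sum_lp_l\alpha_l=kP_k$ and $\sum_l(1-p_l)\alpha_l=(N-k+1)P_{k-1}$. In particular $\sum_l\alpha_l>(N+1)P_k$. It follows that
$$(k-\mu)P_k=\sum_lp_l(\alpha_l-P_k)\ge a\sum_l(\alpha_l-P_k)>aP_k,$$
which contradicts $k-\mu\le a$. ∎

*Proof of Proposition 2.* Rescale so that $L=2$, and apply Lemma 5 to $Y=X+2m$ with $n=2m$. The event $K\le m$ is the event $X+C\le0$, which has probability $e(S)$.

For a sum $K$ of independent Bernoulli variables with parameters $p=(p_0,\dots,p_{2m})$, put
$$F(p)=\mathbb P[K\le m],\qquad M(p)=\sum_i(2p_i-1).$$
The vector from Lemma 5 has $F=e(S)$, $M=2m\delta$ and $\min p_i\le\frac12$. We modify it in three steps, none of which decreases $MF$. Subscripts on $K$ denote omitted summands.

*Step 1.* While $M<1$ and some $p_i<\frac12$, raise $p_i$ until $p_i=\frac12$ or $M=1$. Along the way,
$$\frac{\partial(MF)}{\partial p_i}=2F-M\,\mathbb P[K_i=m]\ge\big(2(1-p_i)-M\big)\mathbb P[K_i=m]\ge0 .$$
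Afterwards $\min p_i\le\frac12$ still holds, and either $M\ge1$ or $\min p_i=\frac12$.

*Step 2.* When $p_i+p_j$ is held fixed, $F$ is affine in $p_ip_j$ with slope
$$\mathbb P[K_{ij}=m]-\mathbb P[K_{ij}=m-1].\tag{3}$$
Suppose that the smallest coordinate $p_i$ is below $\frac12$. Then $M\ge1$, so $\mathbb EK\ge m+1$ and some $p_j$ exceeds $\frac12$. The mean of $K_{ij}$ plus its smallest parameter is at least $\mathbb EK-p_j\ge m$. By Lemma 6, (3) is nonnegative.

Move $p_i$ and $p_j$ toward each other until one of them equals $\frac12$. Each such move increases the number of coordinates equal to $\frac12$, so after finitely many moves $\min p_i=\frac12$.

*Step 3.* Freeze one coordinate equal to $\frac12$. All coordinates are now at least $\frac12$, so Lemma 6 makes (3) nonnegative for every pair. Finitely many further moves therefore equalize the other $2m$ coordinates without decreasing $F$.

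Write their common value as $(1+\delta')/2$. Then $MF=2m\delta'\beta_m(\delta')\le2m\rho_m$. ∎

The proof uses only independence, so each reviewer may have a different rating distribution. If $\delta\ge1/(2m)$, Step 1 is not needed, and we obtain the sharp bound $e(S)\le\beta_m(\delta)$ at the given gap.

### 4.2 Greedy is not minimax on longer scales

*Proof of Proposition 3.* First let $m=1$ and $L\ge3$. Give product 1 the rating $n_r$ with probability $5/9$, and give product 2 the rating $2$ with probability $1/3$. All other ratings are $1$. Then $\delta\ge\frac49$ and $e(S)=\frac49\cdot\frac23$, so $\delta e(S)\ge\frac{32}{243}>\frac18$.

Now let $m\ge2$, and let $\delta\in(0,1)$ maximize $\delta\beta_m(\delta)$. By (1), the first-order condition is $\delta=I_m(\delta)$, where
$$I_m(\delta)=\int_\delta^1\Big(\frac{1-u^2}{1-\delta^2}\Big)^{m-1}du=(1-\delta)\int_0^1\Big[(1-v)\Big(1+v\,\frac{1-\delta}{1+\delta}\Big)\Big]^{m-1}dv .$$
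The first expression decreases in $m$, and the second decreases in $\delta$. Since $I_2(\frac12)=\frac5{18}<\frac12$ and $I_3(\frac13)=\frac{17}{60}<\frac13$, we have $\delta<\frac12$ for $m\ge2$ and $\delta<\frac13$ for $m\ge3$. In every case under consideration, therefore,
$$p:=\frac{1+\delta}2<x:=\frac{L-1}L .$$

Start from $S_\delta$. In the law of $U$, add mass $\varepsilon$ at $L-1$, and remove mass $x\varepsilon$ at $L$ and $(1-x)\varepsilon$ at $0$. The mean does not change. With $T\sim\mathrm{Bin}(2m-1,p)$, the derivative of $e$ at $\varepsilon=0$ is
$$\frac m2\Big(x\,\mathbb P[T=m-1]-(1-x)\,\mathbb P[T=m]\Big)=\frac m2\binom{2m-1}m\big(p(1-p)\big)^{m-1}(x-p)>0 .$$
So the regret exceeds $L\rho_m$ for small $\varepsilon>0$. ∎

## 5 Results: Many Observations

In this section $L$ is fixed and $m\to\infty$. The positive constants $c,C$ may depend on $L$ and change from line to line.

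Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The strictly log-concave function $z\Phi(-z)$ on $z>0$ has its maximum $c_*\approx0.170$ at $z_*\approx0.752$, where $z_*\phi(z_*)=\Phi(-z_*)\approx0.226$.

For an integer $k$, put $\psi(k)=(k\bmod L)-L/2$ if $L\nmid k$, and $\psi(k)=0$ otherwise. Define
$$\kappa_L=\sup\ \mathbb E\,\psi\Big(\sum_{j=1}^{L-1}jN_j\Big),$$
where the supremum is over independent Poisson variables $N_j$ with means $\lambda_j\ge0$.

**Theorem 7 (Excess regret of greedy).** *For every $L\ge1$,*
$$\gamma(\sigma_g)=L\rho_m+\frac{\Phi(-z_*)\,\kappa_L+o(1)}m .$$
*Here $\kappa_1=\kappa_2=0$, $\kappa_3=e^{-\pi/(2\sqrt3)}/(2\sqrt3)$ and $\kappa_4=e^{-\pi/4}/\sqrt2$. For all $L\ge3$,*
$$0<\tfrac L2-1-\log\tfrac L2\le\kappa_L\le\tfrac L2-1 .$$

**Proof idea.** A bounded expected number of intermediate ratings has a negligible effect on the variance of $X$, but it changes the law of $X$ modulo $L$. The sawtooth $\psi$ measures what each residue is worth to Nature.

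**Theorem 8 (Banded greedy is minimax).** *For every $L$ there is an $m_0$ such that $\gamma(\sigma_b)=L\rho_m$ for all $m\ge m_0$.*

**Proof idea.** Near a worst case for $\sigma_b$, Nature strictly gains by replacing any intermediate rating with extreme ones.

### 5.1 Worst-case states are nearly extreme

Let $v^2=\operatorname{Var}X$ and $z=\mathbb EX/v$. Call a sequence of states, indexed by $m$, *regular* if $z\to z_*$ and the laws of $U$ and $W$ tend to the uniform law on $\{0,L\}$.

**Lemma 9.** *Every sequence of worst-case states for $\sigma_g$, or for $\sigma_b$, is regular.*

*Proof.* Put $v_0=L\sqrt{m/2}$, $\tau=v/v_0\le1$ and $\mu=\mathbb EX/v_0=\delta\sqrt{2m}$. Either strategy errs with a probability $e'$ between $\mathbb P[X\le-L]$ and $\mathbb P[X\le L]$. By (2) and the central limit theorem,
$$\liminf\mu e'\ge\liminf\sqrt{2m}\,\rho_m\ge c_*.$$
So $\mu$ stays away from $0$, and Chebyshev's inequality gives $\mu e'\le(1+o(1))\tau^2/\mu$. Hence $\mu$ is bounded and $\tau$ stays away from $0$.

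The central limit theorem now gives $\mu e'=\tau z\Phi(-z)+o(1)$. This forces $\tau\to1$ and $z\to z_*$. Only the uniform law on $\{0,L\}$ has the maximal variance $L^2/4$. ∎

Write $\widehat T(t)=\mathbb Ee^{itT}$ and $t_j=2\pi j/L$. Let $\varepsilon=\mathbb P[0<U<L]+\mathbb P[0<W<L]$ and $\omega=\min(1,m\varepsilon)$.

**Lemma 10 (Factorization).** *Let $T$ be $X$, $X-U_1$ or $X-W_1$. Along a regular sequence, for large $m$, all $j$ and $|h|\le\pi/L$,*
$$|\widehat T(h)|\le e^{-cmh^2},\qquad|\widehat T(t_j+h)-\widehat T(t_j)\widehat T(h)|\le C\omega|h|e^{-cmh^2}.$$
*Moreover, $\mathbb P[L\nmid T]\ge c\omega$.*

*Proof.* Let $Y\in\{U,W\}$ and $\varepsilon_Y=\mathbb P[e^{it_jY}\ne1]\le\varepsilon$. For $t=t_j+h$,
$$1-|\widehat Y(t)|^2\ge\mathbb P[Y=0]\ \mathbb E|e^{itY}-1|^2 .$$
The atom at $L$ makes the last expectation at least $ch^2$. Also,
$$c\varepsilon_Y\le\mathbb E|e^{it_jY}-1|^2\le2\,\mathbb E|e^{itY}-1|^2+2L^2h^2.$$
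Thus $|\widehat Y(t_j+h)|\le e^{-c(h^2+\varepsilon_Y)}$. The cases $h=0$ and $j=0$ give the same bound for $|\widehat Y(t_j)\widehat Y(h)|$, and they also give the first claim. Next,
$$|\widehat Y(t_j+h)-\widehat Y(t_j)\widehat Y(h)|=\big|\mathbb E\big[(e^{it_jY}-1)(e^{ihY}-\widehat Y(h))\big]\big|\le2L\varepsilon_Y|h|.$$
For $n\in\{m-1,m\}$, the $n$th powers of these two numbers therefore differ by at most
$$2Ln\varepsilon_Y|h|\,e^{-c(n-1)(h^2+\varepsilon_Y)}\le C\omega|h|e^{-cmh^2}.$$
Multiplying the factors for $U$ and $W$ gives the second claim. The third follows from $|\widehat T(t_1)|\le e^{-cm\varepsilon}$ and $|1-\widehat T(t_1)|\le2\,\mathbb P[L\nmid T]$. ∎

### 5.2 The excess regret of greedy

*Proof of Theorem 7.* We use two classical Fourier identities for integers $k$, the second due to Eisenstein (see [12] for background on the sawtooth):
$$\operatorname{sgn}k=\frac1{2\pi}\int_{-\pi}^{\pi}\cot\frac t2\,\sin kt\,dt,\qquad\psi(k)=-\frac12\sum_{j=1}^{L-1}\cot\frac{\pi j}L\,\sin kt_j.\tag{4}$$
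The first gives $e(S)=\frac12-\frac1{4\pi}\int\cot(t/2)\operatorname{Im}\widehat X(t)\,dt$, with the integral over one period. Take a regular sequence, and split the period into the cells $t_j+[-\pi/L,\pi/L]$ for $0\le j<L$.

*The cell $j=0$.* The third cumulant $\eta$ of $U+W$ tends to $0$. Taylor expansion of $\log\widehat X$ gives, in a fixed neighborhood of $0$,
$$\big|\widehat X(h)-e^{ih\mathbb EX-v^2h^2/2}\big|\le Cm\big(|\eta||h|^3+h^4\big)e^{-cmh^2}.$$
The rest of the cell is exponentially small. Since $\cot(h/2)=2/h+O(h)$, this cell and the constant $\frac12$ together contribute $\Phi(-z)+o(m^{-1/2})$.

*The cells $j\ge1$.* Here $\cot((t_j+h)/2)=\cot(\pi j/L)+O(h)$. By Lemma 10, cell $j$ contributes
$$-\frac1{4\pi}\cot\frac{\pi j}L\ \operatorname{Im}\widehat X(t_j)\int_{-\pi/L}^{\pi/L}\widehat X(h)\,dh+O(1/m).$$
By the central limit theorem and dominated convergence, $v$ times the integral tends to $2\pi\phi(z_*)$.

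Summing over the cells with (4), and multiplying by $L\delta=vz/m$, we get
$$\bar\gamma(\sigma_g,S)=\frac vm\,z\Phi(-z)+\frac{\Phi(-z_*)\,\mathbb E\psi(X)+o(1)}m.\tag{5}$$

*Upper bound.* By Lemma 9, (5) applies to worst-case states. Its first term is at most $Lc_*/\sqrt{2m}$. The number of indices $i$ with $L\nmid U_i+W_i$ is $\mathrm{Bin}(m,\varepsilon')$, where $\varepsilon'\le\varepsilon\to0$. This law is within total variation distance $\varepsilon'$ of $\mathrm{Poisson}(m\varepsilon')$ [2]. By Poisson splitting, $\mathbb E\psi(X)\le\kappa_L+o(1)$.

*Lower bound.* Fix the means $\lambda_j$. Let $\mathbb P[U=j]=\lambda_j/m$ for $0<j<L$, and let $W\in\{0,L\}$. Choose the remaining masses so that $\mathbb EU=\mathbb EW=\frac L2(1+z_*/\sqrt{2m})$. This sequence is regular and has $v=v_0(1+O(1/m))$. So the first term of (5) is $Lc_*/\sqrt{2m}+O(m^{-3/2})$, while $\mathbb E\psi(X)\to\mathbb E\psi(\sum_jjN_j)$.

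The two bounds give
$$\gamma(\sigma_g)=\frac{Lc_*}{\sqrt{2m}}+\frac{\Phi(-z_*)\kappa_L+o(1)}m.$$
The case $L=1$ reads $\rho_m=c_*/\sqrt{2m}+o(1/m)$, and the stated expansion follows.

*The constants.* For $L\le2$ we have $\psi=0$. For $L\ge3$ we have $\psi\le L/2-1$, and $\psi(-k)\ge L/2-k$ for all $k\ge1$. Using only $N_{L-1}$, with mean $\lambda=\log(L/2)$, gives $\kappa_L\ge\frac L2(1-e^{-\lambda})-\lambda$. This is the stated lower bound.

For $L\in\{3,4\}$, (4) gives $\mathbb E\psi(\sum_jjN_j)=\cot(\pi/L)\,e^{-a}\sin b$, where
$$a=\sum_j\lambda_j(1-\cos t_j),\qquad b=-\sum_j\lambda_j\sin t_j.$$
We have $a\ge|b|\tan(\pi/L)$, with equality when only $\lambda_{L-1}$ is positive. The maximum is attained in that case at $b=\pi/2-\pi/L$, which gives $\kappa_3$ and $\kappa_4$. ∎

### 5.3 Optimality of banded greedy

*Proof of Theorem 8.* On extreme states $\sigma_b$ agrees with greedy. By Proposition 2, it suffices to show that the worst-case states of $\sigma_b$ are extreme for large $m$.

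Suppose instead that, along a subsequence of worst-case states, $U$ has an atom at some $a$ with $0<a<L$. The argument for $W$ is the same. The error probability is $\mathbb Ef(X)$, where
$$f(t)=\frac{(L-t)_+-(-L-t)_+}{2L}.$$
Move a little mass from $a$ to $\{0,L\}$, preserving the mean. With $T=X-U_1$, the error probability changes at the rate
$$m\,\mathbb E\Big[\big(1-\tfrac aL\big)f(T)+\tfrac aLf(T+L)-f(T+a)\Big]=\frac m{2L}\sum_{k=1}^{L-1}w_k\big(\mathbb P[T=k]-\mathbb P[T=k-2L]\big),\tag{6}$$
where $w_k=(1-a/L)(L-k)-(L-k-a)_+\ge1/L$.

Fourier inversion on the same cells, together with Lemma 10, gives
$$\mathbb P[T=k]-\mathbb P[T=k-2L]=L\,\mathbb P[T\equiv k\bmod L]\,J_k+O(\omega m^{-3/2}),$$
where
$$J_k=\frac1{2\pi}\int_{-\pi/L}^{\pi/L}\widehat T(h)e^{-ikh}(1-e^{2iLh})\,dh .$$
By dominated convergence, $v^2J_k\to-2L\phi'(z_*)>0$. Since $\mathbb P[L\nmid T]\ge c\omega$, the sum in (6) is at least $\omega(c/m-Cm^{-3/2})$. As $\omega>0$, this is positive for large $m$, which contradicts the choice of a worst-case state. ∎

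## 6 Conclusions

For two equally reviewed products, comparing averages remains exactly minimax when a neutral rating is added to a binary scale. With one exception, it fails on every longer scale. The loss is of order $1/m$, and for large samples it can be removed by randomizing near ties. We have not determined whether Theorem 8 holds with $m_0=1$, and our results do not cover more products or unequal numbers of reviews.

## Appendix A: Four Levels and Two Observations

We prove Proposition 4. Fix a state that maximizes $\delta e$, where $e=e(S)$, so that $\delta,e>0$. Put $A=3-U$ and $B=3-W$, with laws $(a_i)$ and $(b_i)$ on $\{0,1,2,3\}$. Let
$$q=\mathbb EA/3,\qquad r=\mathbb EB/3,\qquad s=q+r=1-\delta.$$
By symmetry we assume $q\ge r$. With $z_k=\mathbb P[A+B=k]$,
$$e=\sum_{i+j>6}z_iz_j+\tfrac12\sum_{i+j=6}z_iz_j,\qquad3\beta_2(\delta)=\tfrac32s^2+\tfrac34\delta s^2 .$$
We are done whenever $e\le\beta_2(\delta)$.

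**Step 1: A first-order condition.** Replace $A$ by $0$ with probability $1-\tau$. The new value of $\delta e$ is at least $\tau^2(\delta+(1-\tau)q)e$. Maximality at $\tau=1$ forces $q\le2\delta$. Hence
$$3q+2r\le2,\qquad q\le\tfrac23,\qquad s\le\tfrac45.\tag{A1}$$

**Step 2: An identity.** Put $w=\frac13(z_4+2z_5+3z_6)$, $x=z_1+2z_2$ and $y=z_4+\frac12z_5$. Define
$$\Gamma(x,y,w)=-x(s-4w)+y(3s-1-5w)+\tfrac16x^2-\tfrac12xy-\tfrac23y^2 .$$
Substituting $\sum z_k=1$ and $\sum kz_k=3s$, and comparing the coefficients of $z_iz_j$, gives
$$3e=\tfrac32s^2+3\delta w+\Gamma(x,y,w)-\big(3z_2z_6+\tfrac32z_0z_5+\tfrac34z_1z_5+\tfrac32z_1z_4\big).\tag{A2}$$
We will drop the last bracket, which is nonnegative.

**Step 3: Consequences of independence.** We claim that
$$y\le3w\le3qr,\qquad(1-q)y\le qx,\qquad x\le6(s-4w).\tag{A3}$$
The inequality $y\le3w$ is immediate. The bound $w\le qr$ follows from
$$9(qr-w)=\mathbb E\big[AB-3(A+B-3)_+\big]=a_1b_1+2a_1b_2+2a_2b_1+a_2b_2.\tag{A4}$$

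For the second claim, let $(g_0,\dots,g_3)=(0,\frac13,\frac12,0)$. Add $\mathbb E[(A-3q)g_B+(B-3r)g_A]=0$ to $qx-(1-q)y$. The result is $\sum_{i,j}a_ib_jH_{ij}$, where
$$H=\begin{bmatrix}0&0&\frac q2&0\\ q-r&q-r+\frac23&\frac76-\frac{3q}2-r&q-r\\ 2q-\frac{3r}2&\frac76-q-\frac{3r}2&1-\frac q2-\frac{3r}2&1+\frac q2-\frac{3r}2\\ 0&0&1-q&0\end{bmatrix}.$$
Every entry is nonnegative by (A1) and $q\ge r$.

For the third claim, put $a=a_1+2a_2\le3q$ and $b=b_1+2b_2\le3r$. Then $x=a_0b+b_0a+2a_1b_1$, with $a_0\le1-q-a/6$ and $b_0\le1-r-b/6$. By (A4), $24(qr-w)\ge2a_1b_1+\frac23ab$. Therefore
$$x+24w\le24qr+(1-q)b+(1-r)a-ab\le\max\{3q+21qr,\ 3s+9qr\},$$
where the last step checks the corners of $[0,3q]\times[0,3r]$. Both terms are at most $6s$, because $qr\le s^2/4$ and $q+2r\ge(3+2\sqrt2)qr/s\ge7qr$. This proves (A3).

**Step 4: Reduction to three parameters.** Suppose first that $q\le\frac14$. Then $s\le\frac12$, $w\le s/8$ and $y\le x/3$. Also $x\le z_1+2z_2+3z_3+2z_4+z_5=3(s-2w)$. Thus
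$$\Gamma\le x\big(3w-\tfrac s2\big)+y(3s-1-5w)\le x\max\big\{3w-\tfrac s2,\ \tfrac s2-\tfrac13+\tfrac43w\big\}\le0 .$$
Since $w\le s^2/4$, (A2) gives $e\le\beta_2(\delta)$.

Now suppose that $q>\frac14$. Put $t=y/q\in[0,3r]$ and $x_0=(1-q)t\le x$. By (A3),
$$\Gamma(x,y,w)-\Gamma(x_0,y,w)=(x-x_0)\Big[-(s-4w)+\frac x6+\frac{(1-4q)t}6\Big]\le0 .$$
After replacing $x$ by $x_0$, the coefficient of $w$ in $3\delta w+\Gamma$ is $3\delta-(9q-4)t$. This is positive: $3\delta\ge\frac35$, and for $q>\frac49$, (A1) gives $(9q-4)t\le\frac12(9q-4)(6-9q)\le\frac12$. So we may also replace $w$ by $qr$.

Write $q=\frac13+u$ and $s=\frac23+\epsilon$. Then $-\frac1{12}<u\le\frac13$ and $\epsilon\le\min\{2u,\frac2{15},\frac{1-3u}6\}$. We have shown that
$$3e\le3\beta_2(\delta)-3\delta\big(u-\tfrac\epsilon2\big)^2+G,\tag{A5}$$
where
$$G=\Gamma(x_0,y,qr)=t\Big[\tfrac23u+(9u-1)u^2+k\epsilon\Big]-\frac{2+15u}{18}\,t^2,\qquad k=\tfrac23+2u-9u^2\in\big(0,\tfrac79\big].$$

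**Step 5: The remaining inequality.** If $u\le0$, then $\epsilon\le0$ and $G\le0$, so we are done. Let $u>0$, and define
$$\theta=1-\frac2{2+15u}-(1-3u)(9u-1)_+ .$$
Since $(1-3u)(9u-1)\le\frac13$, we have $\theta\ge0$ throughout, $\theta\ge\frac29$ for $u\ge\frac16$, and $\theta\ge0.3$ for $u\ge\frac14$.

Bound $t(9u-1)u^2$ using $t\le3r\le1-3u+3\epsilon_+$, and maximize the rest of $G$ over $t$. This gives
$$\begin{aligned}G&\le\frac{2(u+\frac76\epsilon_+)^2}{2+15u}+(1-3u+3\epsilon_+)(9u-1)_+u^2\\&\le(1-\theta)u^2+\epsilon_+\Big[\tfrac13+3(9u-1)_+u^2\Big],\end{aligned}$$
where the second line uses $\epsilon_+\le\frac2{15}$.

If $\epsilon\le0$, then $3\delta\ge1$ and $G\le u^2\le3\delta(u-\epsilon/2)^2$, so again we are done.

If $\epsilon>0$, expanding (A5) gives
$$3e\le\tfrac79-\theta u^2+\big(\tfrac73+D\big)\epsilon+\tfrac12\epsilon^2,\qquad D=u+\max\{3u^2,27u^3\}.$$
On the other hand, $9\rho_2>0.783>\frac79+0.005$, so
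$$\frac{3\rho_2}\delta=\frac{9\rho_2}{1-3\epsilon}\ge\tfrac79+0.005+\tfrac73\epsilon+7\epsilon^2 .$$
It therefore suffices to prove
$$D\epsilon-\tfrac{13}2\epsilon^2\le\theta u^2+0.005.\tag{A6}$$
The left side is always at most $D^2/26$. There are three ranges.

- If $u\le\frac16$, then $D\le\frac7{24}$ and $D^2/26<0.005$.
- If $\frac16\le u\le\frac14$, then $D\le\frac{43}{16}u$ and $D^2/26\le0.28u^2\le\frac29u^2+0.005$.
- If $\frac14\le u\le\frac13$, then $\epsilon\le\frac{1-3u}6\le\frac D{12}$. Since $D\epsilon-6\epsilon^2$ increases on this range, the left side of (A6) is at most
$$\tfrac16\big[(1-3u)(4u-1)+27u^3(1-3u)\big]\le\tfrac16\big(\tfrac1{48}+\tfrac{27}{256}\big)<0.022 .$$
The right side is at least $0.3/16+0.005>0.023$.

This proves (A6), and hence $\delta e\le\rho_2$. ∎
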